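\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A Short Solution of the 100 Swiss Francs Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short elementary proof of Sturmfels' 100 Swiss Francs conjecture, first proved by Zhu, Jiang and Gao. The argument applies to tables of every size and also proves the three more general conjectures posed by those authors.
\end{abstract}
\maketitle

\section{The problem and its statistical background}

The 100 Swiss Francs problem of Sturmfels \cite{PS,S} asks for the largest value of
\begin{equation}\label{swiss}
L(P)=\prod_{i=1}^4 p_{ii}^4\prod_{i\ne j}p_{ij}^2,
\end{equation}
where $P=(p_{ij})$ is a nonnegative $4\times4$ matrix of rank at most two with total sum $1$. The problem is named after the prize he offered in 2005 for a proof that the following matrix, found numerically, is optimal.

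\begin{thm}\label{main}
The global maximum of \eqref{swiss} is attained at
\[
\frac1{40}\begin{pmatrix}3&3&2&2\\3&3&2&2\\2&2&3&3\\2&2&3&3\end{pmatrix}.
\]
This maximizer is unique up to a simultaneous permutation of rows and columns.
\end{thm}

The matrices in question are the joint distributions of two four-state random variables that are independent given a hidden binary variable. They form a latent class model. The function \eqref{swiss} is the likelihood of a table of counts with $4$ on the diagonal and $2$ elsewhere, which arises in \cite[Example 1.16]{PS} from an alignment of two DNA sequences. Thus Theorem \ref{main} identifies the maximum likelihood estimates for this table.

Fienberg, Hersh, Rinaldo and Zhou \cite{FHRZ} found seven local maxima numerically and obtained partial results on the global ones. Zhu, Jiang and Gao \cite{ZJG} solved the problem, both by elimination and polynomial estimates and by a Gr\"obner basis computation. They also stated three conjectures for other exponents and other matrix sizes. Hauenstein, Rodriguez and Sturmfels \cite[Theorem 4.4]{HRS} proved the first of these, the $4\times 4$ case, by certified numerical computation. Their introduction records a further computer solution of the original problem.

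We start from the reduction used in \cite{ZJG} and replace the rest of the argument by two observations. Comparing one well-chosen row with the matching column shows that a maximizer is symmetric. The fact that a strictly convex function takes each value at most twice then determines its entries.

Section \ref{general} carries this out for $n\times n$ matrices, and Section \ref{four} deduces Theorem \ref{main}. Section \ref{compare} describes what is taken from \cite{ZJG} and what is different. In Section \ref{more} we prove the three conjectures. No result from the literature is assumed in the proofs.

\section{Proof of the conjecture}

\subsection{General properties}\label{general}

Fix an integer $n\ge2$ and a real number $c>-1$ with $c\ne0$. Let $\mathcal M$ be the set of nonnegative $n\times n$ matrices of rank at most two with total sum $n^2$, and put
\[
L_c(P)=\prod_{i=1}^n p_{ii}^{1+c}\prod_{i\ne j}p_{ij}.
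\]
Theorem \ref{main} is the case $n=4$, $c=1$, because $L(P)=16^{-40}L_1(16P)^2$. Keeping $n$ and $c$ general does not lengthen the argument.

The set $\mathcal M$ is compact and contains the all-ones matrix $J$, for which $L_c(J)=1$. Hence $L_c$ has a maximizer on $\mathcal M$, and every maximizer has positive entries. Throughout this subsection $P$ is a maximizer other than $J$, and we write
\[
P=J+X,\qquad p_{ij}=1+x_{ij}.
\]

\begin{lem}\label{rankone}
The matrix $X$ has rank one, and its rows and columns sum to zero.
\end{lem}

\begin{proof}
Let $\mu_i$ be the mean of row $i$ of $P$. Dividing each row by its mean keeps $P$ in $\mathcal M$ and multiplies $L_c(P)$ by $(\mu_1\cdots\mu_n)^{-(n+c)}$. The $\mu_i$ have mean $1$, so by the AM--GM inequality this factor exceeds $1$ unless every $\mu_i$ equals $1$. Thus the rows of $X$ sum to zero. So do its columns, since $P^t$ is also a maximizer.

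The column space of $P$ contains the all-ones vector $\mathbf 1=\frac1nP\mathbf 1$, and therefore contains the columns of $X$. These are orthogonal to $\mathbf 1$, so they span a proper subspace, of dimension at most one. Finally, $X\neq0$.
\end{proof}

We may therefore write $x_{ij}=a_ib_j$, where $a,b\in\mathbb R^n$ are nonzero vectors with coordinate sum zero.

\begin{lem}\label{stationary}
For every $i$,
\begin{equation}\label{balance}
\sum_{j=1}^n\frac{x_{ij}^2}{1+x_{ij}}
=\frac{c\,x_{ii}}{1+x_{ii}}
=\sum_{j=1}^n\frac{x_{ji}^2}{1+x_{ji}}.
\end{equation}
\end{lem}

\begin{proof}
If row $i$ of $X$ is multiplied by a number $\tau$ near $1$, then $J+X$ stays in $\mathcal M$. The derivative of $\ln L_c$ at $\tau=1$ must vanish, so
\[
\sum_j\frac{x_{ij}}{1+x_{ij}}+\frac{c\,x_{ii}}{1+x_{ii}}=0.
\]
Subtracting this from $\sum_jx_{ij}=0$ gives the first equality. The second is the first applied to $P^t$.
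\end{proof}

Let $S=\{i:x_{ii}\ne0\}$. The terms of the two sums in \eqref{balance} are nonnegative. Hence row $i$ and column $i$ of $X$ vanish when $i\notin S$, and $x_{ii}$ has the sign of $c$ when $i\in S$. In particular, $S$ is nonempty, and $a_i=b_i=0$ for $i\notin S$.

\begin{lem}\label{symmetric}
The vectors $a$ and $b$ are proportional, so $P$ is symmetric.
\end{lem}

\begin{proof}
The ratios $r_j=a_j/b_j$ for $j\in S$ all have the sign of $c$. Choose $i\in S$ with $|r_i|$ largest. For each $j\in S$ we have $x_{ij}\ne0$ and
\[
x_{ji}=\frac{r_j}{r_i}\,x_{ij},\qquad 0<\frac{r_j}{r_i}\le1.
\]
The function $\varphi(x)=x^2/(1+x)$ is strictly decreasing on $(-1,0]$ and strictly increasing on $[0,\infty)$. Therefore $\varphi(x_{ji})\le\varphi(x_{ij})$, with equality only if $r_j=r_i$. But \eqref{balance} says that $\sum_{j\in S}\varphi(x_{ji})=\sum_{j\in S}\varphi(x_{ij})$. So $r_j=r_i$ for all $j\in S$, and $a=r_ib$.
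\end{proof}

For positive integers $k,l$ with $m=k+l\le n$, let $P(k,l)$ be the matrix with constant blocks
\begin{equation}\label{blocks}
\begin{pmatrix}u&q&1\\ q&v&1\\ 1&1&1\end{pmatrix},
\end{equation}
where the rows and the columns are split into groups of sizes $k$, $l$, $n-m$, and
\begin{equation}\label{entries}
q=\frac m{m+c},\qquad u=\Bigl(1+\frac ck\Bigr)q,\qquad v=\Bigl(1+\frac cl\Bigr)q.
\end{equation}

\begin{lem}\label{shape}
After a simultaneous permutation of rows and columns, $P$ is one of the matrices $P(k,l)$.
\end{lem}

\begin{proof}
Let $i\in S$. By symmetry, $x_{ij}^2=x_{ij}x_{ji}=x_{ii}x_{jj}$, so the first equality in \eqref{balance} becomes $\sum_j x_{jj}p_{ii}/p_{ij}=c$. Substitute
\[
x_{jj}p_{ii}=x_{jj}+x_{ij}^2=p_{jj}-(1-x_{ij})p_{ij}
\]
and use $\sum_jx_{ij}=0$. This gives
\begin{equation}\label{key}
\sum_{j=1}^n\frac{p_{jj}}{p_{ij}}=n+c\qquad(i\in S).
\end{equation}
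In other words, each $a_i$ with $i\in S$ solves $G(z)=n+c$, where
\[
G(z)=\sum_{j=1}^n\frac{p_{jj}}{1+b_jz}.
\]
The function $G$ is strictly convex on the interval where all its denominators are positive, and this interval contains every $a_i$. So the $a_i$ with $i\in S$ take at most two values. As they are nonzero and sum to zero, they take exactly two, say $k$ times and $l$ times.

Since $b$ is proportional to $a$, reordering the indices puts $P$ in the form \eqref{blocks} for some positive $u,v,q$. For $i$ in the first group, \eqref{key} reads $k+lv/q+(n-m)=n+c$, so $v=(1+c/l)q$. The second group gives $u=(1+c/k)q$ in the same way. The first row of $P$ sums to $n$, so $m=ku+lq=(m+c)q$. This proves \eqref{entries}.
\end{proof}

The exponents of $L_c$ in a principal $r\times r$ block add up to $r(r+c)$. So \eqref{entries} gives
\begin{equation}\label{value}
L_c\bigl(P(k,l)\bigr)=\frac{H(k)H(l)}{H(k+l)},
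\qquad\text{where } H(r)=\Bigl(1+\frac cr\Bigr)^{r(r+c)}.
\end{equation}

\subsection{Solution of the $4\times4$ problem}\label{four}

\begin{proof}[Proof of Theorem \ref{main}]
Take $n=4$ and $c=1$. By Lemma \ref{shape}, a maximizer is either $J$, with value $1$, or a simultaneous permutation of some $P(k,l)$ with $k\ge l$ and $k+l\le4$. By \eqref{value}, the values of the latter are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
(k,l)&(1,1)&(2,1)&(3,1)&(2,2)\\ \hline
L_1&2^{10}/3^6&3^{18}/2^{28}&2^{66}/(3^{12}5^{20})&2^{28}3^{12}/5^{20}\\
&=1.40\ldots&=1.44\ldots&=1.45\ldots&=1.49\ldots
\end{array}
\]
The largest belongs to $P(2,2)$, which has $u=v=6/5$ and $q=4/5$ and lies in $\mathcal M$. Dividing it by $16$ gives the matrix in Theorem \ref{main}.
\end{proof}

\subsection{Comparison with earlier approaches}\label{compare}

Lemma \ref{rankone} comes from \cite[Section 2.1]{ZJG}, and \eqref{balance} is a rearrangement of the likelihood equations found there. The plan of proving symmetry, then showing that $a$ has only two nonzero values, and then comparing four matrices is also due to Zhu, Jiang and Gao.

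The difference lies in how the two structural steps are proved. In \cite{ZJG}, symmetry is obtained for $n=4$ by ordering the coordinates, eliminating variables, and determining the sign of a trivariate polynomial with $17$ terms by means of separately proved bounds. Lemma \ref{symmetric} replaces all of this. Looking at an extreme ratio is a familiar device, used for example to prove uniqueness of the Perron eigenvector. It applies here because the likelihood equations can be written as the balance \eqref{balance} between a row and a column.

In Lemma \ref{shape}, convexity takes the place of the count of zeros between the poles of a rational function in \cite[Lemma 10]{ZJG}. The same identity \eqref{key} also yields the entries of $P$, so no system has to be solved case by case. The computer solutions in \cite{ZJG,HRS} must account for the complex critical points as well, whereas our two steps use positivity from the start.

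\section{More general likelihood functions}\label{more}

For real $s,t>0$ and $n\ge2$, consider
\begin{equation}\label{st}
\prod_{i=1}^np_{ii}^s\prod_{i\ne j}p_{ij}^t
\end{equation}
on the nonnegative $n\times n$ matrices of rank at most two with total sum $1$. Put $c=s/t-1$.

\begin{thm}\label{all}
Up to a simultaneous permutation of rows and columns, \eqref{st} has a unique maximizer, namely
\begin{enumerate}
\item $n^{-2}P(\lceil n/2\rceil,\lfloor n/2\rfloor)$ if $s>t$,
\item $n^{-2}P(1,1)$ if $s<t$, and
\item $n^{-2}J$ if $s=t$.
\end{enumerate}
\end{thm}

\begin{proof}
The function \eqref{st} is a positive constant times $L_c(n^2P)^t$. Part (3) is the AM--GM inequality, so assume $c\ne0$.

Every $P(k,l)$ lies in $\mathcal M$. Indeed, its entries are positive, and $ku+lq=kq+lv=m$. Hence its rows sum to $n$, and the all-ones row is a linear combination of the other two kinds of row. By Lemma \ref{shape} and \eqref{value}, it remains to maximize
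\[
D(k,l)=h(k)+h(l)-h(k+l),\qquad h(r)=r(r+c)\ln\Bigl(1+\frac cr\Bigr),
\]
and to check that the maximum exceeds $\ln L_c(J)=0$. The latter holds because $z\ln z$ is strictly convex and vanishes at $z=1$:
\[
\tfrac12D(1,1)=(1+c)\ln(1+c)-2\Bigl(1+\frac c2\Bigr)\ln\Bigl(1+\frac c2\Bigr)>0.
\]

For real $r\ge1$, put $y=1+c/r>0$. Then
\[
h'(r)=(2r+c)\ln y-c,\qquad h''(r)=2\ln y-y+\frac1y.
\]
As a function of $y$, the last expression vanishes at $y=1$ and has derivative $-(1-1/y)^2$. So $h''$ has the sign of $-c$. It follows that $\partial D/\partial k=h'(k)-h'(k+l)$ has the sign of $c$, and likewise $\partial D/\partial l$.

If $c<0$, then $D$ is strictly decreasing in each variable, and the best pair is $(1,1)$. If $c>0$, then $D$ is strictly increasing in each variable, so the best pair has $k+l=n$. In this case $h(k)+h(n-k)$ is strictly concave and symmetric about $n/2$, which forces $\{k,l\}=\{\lceil n/2\rceil,\lfloor n/2\rfloor\}$.
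\end{proof}

In part (1), the entries of the maximizer are
\[
\frac{t+(s-t)/k}{ns+n(n-1)t}\quad\text{and}\quad\frac{t}{ns+n(n-1)t}
\]
in a diagonal block of size $k$ and outside the diagonal blocks, respectively. This is Conjecture 12 of \cite{ZJG}, and its case $n=4$ contains their Conjecture 11, proved by computer in \cite{HRS}. In part (2), $P(1,1)$ has $u=v=2s/(s+t)$ and $q=2t/(s+t)$, so parts (2) and (3) give Conjecture 13 of \cite{ZJG}. We know of no earlier proof of Conjectures 12 and 13 for general $n$.

\end{document}
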